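# The Sharp Price of Early-Stopping in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much worse early-stopped mirror descent (ESMD) can be than the constrained least squares estimator (LSE) in Gaussian linear regression over a norm ball. The known bound on the ratio of their worst-case risks is linear in $\mathcal C$, the squared ratio of the stationary and critical radii of the constraint set. We show that when the potential is the squared norm, the correct order is $(\mathcal C/\log\mathcal C)^{2/3}$. The upper bound holds for every norm and every design matrix. It is attained by a convex body on which the LSE is minimax optimal, while mirror descent circles the ground truth without approaching it. Consequently, the largest possible ratio with $n$ samples has order $n^{1/3}/(\log n)^{2/3}$. If the potential only approximates the squared norm up to a fixed factor, however close to one, the linear bound cannot be improved.

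## 1 Introduction

A norm can regularize a least squares problem in two standard ways. One can constrain it explicitly, or one can use its square as the potential of mirror descent and stop the algorithm early. For the Euclidean norm, early-stopping loses at most a constant factor against ridge regression (Ali et al., 2019). For general geometries, Wegel, Kur and Rebeschini (2025) proved that early-stopping and constrained least squares obey the same local Gaussian width bound.

A shared upper bound makes early-stopping competitive only when that bound is tight for least squares. This paper settles, for norms, what can happen when it is not.

We observe $X\in\mathbb R^{n\times d}$ and
$$y=X\alpha^\star+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad \alpha^\star\in K_\tau:=\tau K.$$
Throughout, $K\subset\mathbb R^d$ is a centrally symmetric convex body and $\varphi_K$ is the norm with unit ball $K$. The empirical and in-sample risks are
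$$\widehat{\mathcal R}(\alpha)=\tfrac1n|X\alpha-y|^2,\qquad \mathcal R(\alpha)=\tfrac1n|X(\alpha-\alpha^\star)|^2.$$

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\Pi_\Omega$ for the Euclidean projection onto $\Omega$, and $\psi^*$ for the convex conjugate. The Gaussian width is $w(\Omega)=\mathbb E\sup_{a\in\Omega}\langle\xi,a\rangle$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal, as is $A$, whose value may change between lines.

### 1.1 The Two Radii and the LSE

The LSE minimizes $\widehat{\mathcal R}$ over $K_\tau$. Its worst-case risk is $\overline{\mathcal R}_{\rm LSE}=\sup_{\alpha^\star\in K_\tau}\mathbb E\,\mathcal R(\widehat\alpha_{\rm LSE})$. For $\theta\in XK_\tau$, let
$$f_\theta(r)=w\big((XK_\tau-\theta)\cap rB\big)-r^2/2.$$
The maximal *critical* and *stationary* radii are
$$r_\star=\sup_\theta\ \arg\max_{r\ge0}f_\theta(r),\qquad r_0=\sup_\theta\ \inf\{r>0:f_\theta(r)\le0\}.$$
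They satisfy $r_\star\le r_0$. The LSE is governed by the smaller one: by Chatterjee (2014, Corollary 1.2),
$$1\vee n\overline{\mathcal R}_{\rm LSE}\asymp1\vee r_\star^2.\tag{1}$$

### 1.2 Overview of Contributions

We consider continuous-time mirror descent with potential $\psi$, written in its dual form
$$\dot\nu_t=-\nabla\widehat{\mathcal R}(\alpha_t),\qquad \alpha_t\in\partial\psi^*(\nu_t),\qquad \nu_0=0.\tag{2}$$
For a smooth potential with positive definite Hessian and $\nabla\psi(0)=0$, this is the usual equation $\dot\alpha_t=-(\nabla^2\psi(\alpha_t))^{-1}\nabla\widehat{\mathcal R}(\alpha_t)$ started at zero. The dual form also covers every squared norm. We allow the oracle stopping time and set
$$\overline{\mathcal R}(\psi)=\sup_{\alpha^\star\in K_\tau}\mathbb E\inf_{t\ge0}\mathcal R(\alpha_t).$$

Call $\psi\ge0$ *admissible* if it satisfies Assumption A of Wegel et al. (2025). That is, $\psi$ is twice differentiable with positive definite Hessian, $\nabla\psi(0)=0$, $\sqrt\psi$ is convex, $\varphi_K\le c_l\sqrt\psi$ everywhere, and $\sqrt\psi\le c_u\tau$ on $K_\tau$. With $c_a=c_lc_u$, their Theorem 1 and Corollary 1 give
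$$n\overline{\mathcal R}(\psi)\lesssim c_ar_0^2+1,\qquad\qquad \overline{\mathcal R}(\psi)\lesssim c_a\,\mathcal C\,\overline{\mathcal R}_{\rm LSE}.\tag{3}$$
The second inequality assumes that $r_0^2\le\mathcal Cr_\star^2$ and that $r_\star$ exceeds a universal constant. We determine how far (3) can be improved.

- For $\psi=\varphi_K^2$, the factor $\mathcal C$ can be replaced by $(\mathcal C/\log\mathcal C)^{2/3}$, for all norms and designs (Theorem 1).
- This factor is optimal, including the logarithm (Theorem 2). In particular, ESMD can miss the minimax rate by a power of $n$ on a norm ball where the LSE attains it.
- For every fixed $c_a>1$, the dependence on $r_0$ and $\mathcal C$ in (3) is already optimal (Proposition 3).

## 2 Related Work

**Constrained least squares.** Chatterjee (2014) introduced the critical radius, and Bellec (2018) proved sharp oracle inequalities with the stationary radius. Prasadan and Neykov (2024) showed that the two can have different orders. Pathak and Zhivotovskiy (2026) relate Gaussian widths to metric projections. In the examples of Zhang (2013) and Chatterjee (2014), many noise coordinates displace the LSE along one signal direction. Our constructions also use a large noise block, but they keep the LSE optimal.

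**Early-stopping versus explicit regularization.** In Euclidean geometry, Ali et al. (2019) and Wu et al. (2025) compare the actual risks of gradient methods and ridge regression. For other geometries, Vaškevičius et al. (2020), Wegel et al. (2025) and Paik et al. (2025) transfer upper bounds from explicit to implicit regularization. The closest result to ours is (3). We are not aware of an earlier general bound that is sublinear in $\mathcal C$, or of an earlier separation between the LSE and ESMD with the same norm. The first step of our upper bound is the Bregman divergence argument of Vaškevičius et al. (2020).

**Mirror descent trajectories.** The flow (2) is the inverse scale space flow of Burger et al. (2006). Apidopoulos et al. (2023) analyze it under bounded deterministic noise. Daniilidis et al. (2010) construct spiralling gradient curves of convex functions, and Bolte and Pauwels (2022) construct non-convergent mirror descent sequences. Those examples concern asymptotic behavior, whereas we need a spiral whose radius is large compared with the statistical error.

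## 3 Main Results

A squared norm is usually not twice differentiable, so we first connect it to admissible potentials. Let $\chi_j$ be a smooth, even probability density supported in $B/j$. The *smoothings* of a squared norm $\psi$ are
$$\psi_j=(\sqrt\psi*\chi_j)^2+|\cdot|^2/j.$$

**Lemma 1.** *Let $\psi$ be a squared norm with $\varphi_K\le\sqrt\psi\le c\,\varphi_K$. Its smoothings are admissible with $c_a\le c+o(1)$ as $j\to\infty$, and $\limsup_j\overline{\mathcal R}(\psi_j)\le\overline{\mathcal R}(\psi)$.*

We prove Lemma 1 in Appendix A.2. It transfers our upper bound to all sufficiently fine smoothings. Our lower bounds hold for these as well.

### 3.1 Matching Upper and Lower Bounds

**Theorem 1.** *Let $K$ be any centrally symmetric convex body, let $X$ and $\tau$ be arbitrary, and let $\mathcal C\ge3$. If $r_0^2\le\mathcal Cr_\star^2$, or if $\operatorname{rk}(X)\le\mathcal C^2$, then*
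$$\overline{\mathcal R}(\varphi_K^2)\lesssim\Big(\frac{\mathcal C}{\log\mathcal C}\Big)^{2/3}\,\overline{\mathcal R}_{\rm LSE}.$$

The proof is in Appendix A.3. The next theorem shows that the bound is attained at every scale of the critical radius.

**Theorem 2.** *There is a universal $M_0$ with the following property. Let $X=I_n$, $\tau\ge1$ and $M:=\sqrt n/\tau\ge M_0$. There is a centrally symmetric convex body $K\subset\mathbb R^n$ such that*
$$r_\star^2\asymp\tau^2,\qquad r_0^2\asymp M\tau^2,\qquad \overline{\mathcal R}_{\rm LSE}\asymp\inf_{\widehat\alpha}\sup_{\alpha^\star\in K_\tau}\mathbb E\,\mathcal R(\widehat\alpha)\asymp\frac{\tau^2}{n},\tag{4}$$
*and there is an $\alpha^\star\in K_\tau$ at which mirror descent with $\psi=\varphi_K^2$ satisfies*
$$\inf_{t\ge0}\mathcal R(\alpha_t)\gtrsim\Big(\frac M{\log M}\Big)^{2/3}\frac{\tau^2}n$$
*with probability at least $0.9$. The same holds for $\psi_j$ when $j$ is large enough.*

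The body is described in Section 4.1, and the proof is in Appendix A.4.

### 3.2 Consequences

**The largest gap.** Taking $\tau=1$ in Theorem 2 and using each of the two hypotheses of Theorem 1 gives the following.

**Corollary 1.** *For large $\mathcal C$, the supremum of $\overline{\mathcal R}(\varphi_K^2)/\overline{\mathcal R}_{\rm LSE}$ over all instances with $X\neq0$ and $r_0^2\le\mathcal Cr_\star^2$ has order $(\mathcal C/\log\mathcal C)^{2/3}$. For large $n$,*
$$\sup_{d,\,K,\,\tau,\,X\ne0}\ \frac{\overline{\mathcal R}(\varphi_K^2)}{\overline{\mathcal R}_{\rm LSE}}\asymp\frac{n^{1/3}}{(\log n)^{2/3}}.$$

**Neither radius describes ESMD.** When $r_\star\ge1$, Theorem 1 and (1) imply
$$n\overline{\mathcal R}(\varphi_K^2)\lesssim r_0^{4/3}r_\star^{2/3}.$$
For this potential, the bound $r_0^2$ is therefore loose whenever $r_0\gg r_\star\ge1$. By Theorem 2, it cannot be replaced by $r_\star^2$.

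**Minimax optimality.** Optimality of the LSE does not imply optimality of ESMD, so the assumption on $\mathcal C$ in the comparison of Wegel et al. (2025) cannot be dropped. Theorem 2 also rules out a pointwise comparison with a universal constant.

### 3.3 Proof Outline of Theorem 1

The dual iterate is a normal vector of the constraint set at the rescaled prediction. If the LSE is accurate, the noise is almost such a normal vector near every point of the set. We deduce that the error of the *running mean* of the predictions is itself almost normal. This limits the oscillation of the running mean.

To pass from the running mean to the iterate, we compare the iterate with a moving average over a time window of relative length $1/N$. Convexity controls the difference up to an exact derivative, whose integral over the whole time range is $O(r_0^2/N)$. Spreading this cost over order $\log N$ time scales gives a squared error of order
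$$\frac{r_0^2}{N\log N}+N^2r_\star^2.$$
We then optimize over $N$.

## 4 Hard Instances

### 4.1 A Body with a Spiral Ridge

Identify $\mathbb R^n$ with $\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R^{n-4}$, using the real inner product on $\mathbb C$. Set
$$\rho=\Big(\frac M{32\log M}\Big)^{1/3},\qquad L=M^2,$$
and define
$$\gamma(\lambda)=\rho\lambda\,e^{i\rho\log(|\lambda|+1/L)},\qquad g(\lambda)=8\rho^3\big[(|\lambda|+1/L)\log(1+L|\lambda|)-|\lambda|\big].$$
For $u,\zeta\in\mathbb C$, let
$$\Psi_u(\lambda)=g(\lambda)-\langle u,\gamma(\lambda)\rangle+\tfrac\rho2(16-|u|^2)|\lambda|,\qquad H(\lambda,\zeta)=\frac1M\max_{|u|\le4}\big\{\langle u,\zeta\rangle+\Psi_u(\lambda)\big\}.$$
The body and ground truth of Theorem 2 are
$$K=\big\{k:\ |k_1|\le\rho,\ \ |k_2|\le L,\ \ |k_4|+H(k_2/L,k_3)\le1\big\},\qquad \alpha^\star=\tau\,(\rho,\,L/10,\,0,\,0).\tag{5}$$
The boundary of $K$ has a shallow ridge along the spiral $\gamma$. The function $g$ supplies the curvature that keeps $K$ convex.

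The mechanism is as follows, with $\tau=1$. The first coordinate keeps the iterate away from $\alpha^\star$ at early times. Afterwards, the noise in the last block drives up the norm $s$ of the iterate, while the second coordinate stays near $L/10$. The normalized iterate thus slides along the ridge, and the third coordinate rotates at distance of order $\rho$ from the truth.

Mirror descent responds to accumulated residuals, and a rapidly rotating residual accumulates very little. A ridge that displaces the LSE by only $O(1)$ is therefore enough to hold the iterate. Convexity costs order $\rho^3$ per unit of $\log s$, out of a total budget of order $M$. The rotation must last until $s\asymp\rho$, when the fitted noise itself has size $\rho$. This gives $\rho^3\log\rho\asymp M$.

### 4.2 Cylinders and Approximate Potentials

Theorem 1 does not extend to potentials that approximate $\varphi_K^2$ within a fixed factor.

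**Proposition 3.** *Let $\beta\in(0,1]$, $X=I_n$, $\tau\ge1$ and $M=\sqrt n/\tau\ge M_0/\beta$. Put $r^2=\beta M/4$ and*
$$K=[-r,r]\times B^{n-1},\qquad \psi(\alpha)=\big(\varphi_K(\alpha)+\beta|\alpha_1|/r\big)^2.$$
*Then (4) holds and $\varphi_K\le\sqrt\psi\le(1+\beta)\varphi_K$, but*
$$\overline{\mathcal R}(\psi)\gtrsim\beta\,r_0^2/n\asymp\beta M\,\overline{\mathcal R}_{\rm LSE}.$$
*The same lower bound holds for the admissible potentials $\psi_j$ when $j$ is large enough.*

We prove Proposition 3 in Appendix A.5.

## 5 Discussion

For norm balls, the worst-case price of replacing the constraint by early-stopping has order $(\mathcal C/\log\mathcal C)^{2/3}$ with the exact potential. It has order $\mathcal C$ over the class of admissible potentials with any fixed $c_a>1$.

Our results concern continuous time. The upper bound, like (3), uses the oracle stopping time, while the lower bounds hold for every stopping rule. The lower bounds apply to the stated potentials and to individual iterates. In the spiral example, averaging the iterates would suppress the rotation. Finally, the proof of Theorem 1 uses central symmetry, and we do not know the sharp exponent without it.

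## A Proofs

### A.1 Preliminaries

Let $\psi$ be a squared norm and $\Omega=\tau X\{\psi\le1\}$. Let $h$ be the support function of $\Omega$, and let $\|\cdot\|$ be its gauge, which is a norm on the range of $X$. Then
$$G(z):=\frac{\psi^*(2\tau^2X^\top z)}{2\tau^2}=\tfrac12h(z)^2,\qquad G^*=\tfrac12\|\cdot\|^2.$$
Write $\theta=X\alpha^\star$ and $x_t=X\alpha_t$. With time measured in units of $n\tau^2$ and $\nu_t=2\tau^2X^\top z_t$, the flow (2) becomes
$$\dot z=y-x,\qquad x\in\partial G(z),\qquad z_0=0.\tag{6}$$
Thus $x=sk$, where $s=h(z)$ and $k\in\partial h(z)=\arg\max_{\Omega}\langle z,\cdot\rangle$.

Equation (6) is the gradient flow of the finite convex function $F=G-\langle y,\cdot\rangle$. We use the following standard facts (Brezis, 1973, Theorems 3.1 and 3.2, Lemma 3.3). The solution is unique and Lipschitz. Its right derivative exists and satisfies (6) at every time, is right-continuous, and has non-increasing norm. We always use this version of $x$. Moreover, the chain rule for a convex function along a Lipschitz curve holds almost everywhere, with any subgradient.

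In particular, for $a\le t$,
$$\int_a^t|\dot z|^2=F(z_a)-F(z_t)\le\langle\dot z_a,z_t-z_a\rangle.$$
Integrating over $a\in[0,t]$ gives $\int_0^ta|\dot z_a|^2\,da\le|z_t|^2/2$. Since $|\dot z|$ is non-increasing and $x_0=0$,
$$|y-x_t|\le\min\{|y|,\ |z_t|/t\}.\tag{7}$$
The facts in this paragraph and the previous one also hold for $\psi_j$, with $G_j(z)=\psi_j^*(2\tau^2X^\top z)/(2\tau^2)$.

### A.2 Proof of Lemma 1

The function $\sqrt\psi*\chi_j$ is smooth, even and convex, and lies between $\sqrt\psi$ and $\sqrt\psi+o(1)$. This gives admissibility and the bound on $c_a$. It also gives $\psi\le\psi_j\le(1+o(1))\psi+o(1)$, so $G_j\to G$ locally uniformly.

Let $y_j\to y$, let $F_j=G_j-\langle y_j,\cdot\rangle$, and let $(z^j,x^j)$ be the corresponding flows. By (7), the curves $z^j$ are uniformly Lipschitz. By convexity,
$$\frac{d}{dt}\tfrac12|z^j-z|^2\le F_j(z)-F_j(z^j)+F(z^j)-F(z).$$
The right side tends to zero uniformly on bounded time intervals, so $z^j\to z$ locally uniformly. Moreover,
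$$\int_0^T|\dot z^j|^2=F_j(0)-F_j(z_T^j)\longrightarrow\int_0^T|\dot z|^2.$$
Together with weak convergence of the derivatives, this yields $x^j\to x$ in $L^2[0,T]$.

Choose nearly worst-case signals $\theta_j$ for $\psi_j$, and pass to a subsequence that realizes the limit superior and has $\theta_j\to\theta$. Since $x$ is right-continuous, for every $\xi$ we have $\limsup_j\inf_t|x^j_t-\theta_j|\le\inf_t|x_t-\theta|$. The infima are bounded by $|\theta_j|$, so the reverse Fatou lemma finishes the proof. ∎

Both lower bounds will use the following criterion.

**Lemma A.1.** *Suppose that for some $T,r>0$,*
$$\operatorname{dist}(\theta,\partial G(z_t))\ge r\ \text{ for all }t\le T,\qquad |z_T|/T\le|y-\theta|-r.$$
*Then $\inf_t|x_t-\theta|\ge r$. The smoothed flows with the same data satisfy $\liminf_j\inf_t|x_t^j-\theta|\ge r$.*

*Proof.* For $t\ge T$, monotonicity of the residual and (7) give $|x_t-\theta|\ge|y-\theta|-|z_T|/T$. The same holds for $x^j$ with $z^j_T\to z_T$. If $t_j\to t\le T$, every limit point of the bounded sequence $x^j_{t_j}\in\partial G_j(z^j_{t_j})$ lies in $\partial G(z_t)$. ∎

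### A.3 Proof of Theorem 1

Here $\Omega=XK_\tau$. Define
$$e(a)=\Pi_\Omega(a+\xi)-a,\qquad e_0=e(0),\qquad v=\xi-e_0,\qquad W=h(v)=\langle v,e_0\rangle.$$
The last equality is the optimality condition for the projection.

Fix $N\ge N_0$, where $N_0$ is a large universal constant. We say that *condition (N)* holds with parameters $\epsilon_0\ge|e_0|$ and $\epsilon_1\ge0$ if
$$\langle q-v,\,a-k\rangle\le\epsilon_0\ell+\epsilon_1\big(|q-v|+\epsilon_1\big),\qquad \ell:=|k-\lambda\theta|+|a-\lambda\theta|,\tag{N}$$
for all $q$ with $h(q)\le2W$ and all $k\in\partial h(q)$, $a\in\Omega$ and $\lambda\in[0,1]$ with $\ell\le\sqrt{NW}$.

The proof has a deterministic part and a probabilistic part.

**Lemma A.2.** *We always have $\inf_t|x_t-\theta|^2\lesssim W+|e_0|^2$. Under (N),*
$$\inf_t|x_t-\theta|^2\lesssim\frac W{N\log N}+N^2\epsilon_0^2+N^{1.9}\epsilon_1^2.$$

*Proof.* Set
$$\vartheta=\theta+e_0\in2\Omega,\qquad \delta=x-\vartheta,\qquad m_t=\frac1t\int_0^tx_a\,da,\qquad q=z/t,\qquad p=q-v=\vartheta-m.$$
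It suffices to bound $\inf_t|\delta_t|^2$.

**Step 1: a priori bounds.** Let $V=s^2/2-\langle z,\vartheta\rangle+2$. Then $V\ge(s-2)^2/2$ and $V_0=2$. By symmetry, $\langle\vartheta,v\rangle=\langle\theta,v\rangle+W\ge0$, and so
$$\dot V=\langle\delta,v-\delta\rangle\le sW-|\delta|^2.\tag{8}$$
If $W=0$, then $\int_0^\infty|\delta|^2\le2$ and we are done. Otherwise put $S=tW$.

Wherever $\sqrt{2V}\ge40$, its derivative is at most $1.05W$. Hence
$$\|x\|\le s\le42+1.05S.\tag{9}$$
Integrating (8) now gives $t^{-1}\int_0^t|\delta|^2\le45SW$ for $S\ge1$. Taking $S=1$ proves the first claim.

By Jensen's inequality, $|p|^2\le45SW$. By (7), $|v-\delta|\le|v+p|$, that is, $|\delta|^2\le|p|^2+2\langle v,x-m\rangle$. Together with (9), this gives
$$|p|^2+|\delta|^2\lesssim SW\qquad(S\ge1).\tag{10}$$

By the first claim, we may assume $W\ge N^2\epsilon_0^2$. Let
$$S_0=10^4,\qquad S_1=N^{2/5},\qquad S_2=N^{9/20},$$
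and restrict to $S\in[S_0,S_2]$. We have $s\ge t\langle v+p,e_0\rangle\ge S(1-\sqrt{45S}/N)$. Combining this with (9),
$$0.99S\le s\le1.06S,\qquad h(q)\le1.06W,\qquad \|p\|\le0.53S,\qquad \|x-m\|\le1.6S.\tag{11}$$

From now on, a prime denotes the derivative in $\log S$. Then
$$m'=x-m=-p'=-q',\qquad \delta=m'-p.$$
Let $\Delta$ solve $\Delta'=m'-N\Delta$, with $\Delta=0$ at $S_0$. The vector $N\Delta$ is a weighted average of past values of $m'$, with total weight at most one. Therefore $\|N\Delta\|\le1.6S$ and $|N\Delta|^2\lesssim SW$.

**Step 2: the running mean.** Let $u=\frac74p-\frac N{40}\Delta$. By (11), $\|u\|\le0.9675S\le s-2$, so $a=(\vartheta+u)/s$ lies in $\Omega$. With $k=x/s$ and $\lambda=1/s$, we have
$$s\ell\le|\delta|+|u|+2\epsilon_0\lesssim\sqrt{SW}.$$
Thus (N) applies. After multiplication by $s$, it gives
$$\langle p,u-\delta\rangle\le\epsilon_0\big(|\delta|+|u|+2\epsilon_0\big)+s\epsilon_1\big(|p|+\epsilon_1\big).$$
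Define $E=\frac12|p|^2+\frac1{80}|p+\Delta|^2$. Since $(p+\Delta)'=-N\Delta$ and $-\delta=p+p'$,
$$\langle p,u-\delta\rangle=E'+\tfrac{11}4|p|^2+\tfrac N{40}|\Delta|^2.$$
We also have $5E\le\frac{21}8|p|^2+\frac18|\Delta|^2$ and $|\delta|+|u|\le|m'|+\frac{11}4|p|+\frac N{40}|\Delta|$. Young's inequality yields
$$E'+5E+\tfrac1{16}|p|^2+\tfrac N{80}|\Delta|^2\le\epsilon_0|m'|+A\big(N\epsilon_0^2+S^2\epsilon_1^2\big).\tag{12}$$

**Step 3: the iterate.** Let $\tilde x=(1+1/N)(m+(N-1)\Delta)$ and $b=\tilde x/t$. Differentiating gives $b'=(N+1)(x/t-b)$. Consider the Fenchel–Young gap
$$D_0=G(q)+G^*(b)-\langle b,q\rangle\ge0.$$
By homogeneity, $x/t\in\partial G(q)$, so $G(q)+G^*(x/t)=\langle x/t,q\rangle$. By convexity,
$$(G^*(b))'\le(N+1)\big(G^*(x/t)-G^*(b)\big).$$
These two facts give $D_0'\le\langle x/t-b,q'\rangle-(N+1)D_0$.

Put $D=tD_0$, and use $x-\tilde x=m'-m/N-(N-1/N)\Delta$ and $m=\vartheta-p$. We obtain
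$$D'+ND+|m'|^2\le-\tfrac1N\langle\vartheta,p\rangle'+\big(|p|/N+N|\Delta|\big)|m'|.\tag{13}$$

**Step 4: integration.** Let $\Phi=D+40NE\ge0$, and add $40N$ times (12) to (13). The cross terms are bounded by
$$N|\Delta||m'|\le\tfrac12N^2|\Delta|^2+\tfrac12|m'|^2,$$
$$\big(|p|/N+40N\epsilon_0\big)|m'|\le\tfrac14|m'|^2+|p|^2+AN^2\epsilon_0^2.$$
Since $|\delta|^2\le2|m'|^2+2|p|^2$ and $NS_2^2=N^{1.9}$, it follows that
$$\Phi'+5\Phi+\tfrac18|\delta|^2\le-\tfrac1N\langle\vartheta,p\rangle'+A\big(N^2\epsilon_0^2+N^{1.9}\epsilon_1^2\big).\tag{14}$$

At $S_0$ we have $E\lesssim W$ and $D\le(s+\|\tilde x\|)^2/(2t)\lesssim W$, so $\Phi\lesssim NW$. On the whole range, symmetry gives
$$|\langle\vartheta,p\rangle|\le2\big(h(q)+h(v)\big)\le5W.$$

Multiply (14) by $\omega=\min\{1,(S/S_1)^5\}$ and integrate in $\log S$. We have $(\omega\Phi)'\le\omega(\Phi'+5\Phi)$, and $\omega\Phi\lesssim W/N$ at $S_0$. Integration by parts bounds $|\int\omega\,\langle\vartheta,p\rangle'|$ by $15W$. Hence
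$$\int_{S_1}^{S_2}|\delta|^2\,\frac{dS}S\lesssim\frac WN+\big(N^2\epsilon_0^2+N^{1.9}\epsilon_1^2\big)\log N.$$
Dividing by $\log(S_2/S_1)=\frac1{20}\log N$ proves the lemma. ∎

**Lemma A.3.** *Let $\epsilon^2=1\vee n\overline{\mathcal R}_{\rm LSE}$. There are random variables $\epsilon_0\ge|e_0|$ and $\epsilon_1\geq0$ with $\mathbb E\epsilon_0^2\lesssim\epsilon^2$ and $\mathbb E\epsilon_1^2\lesssim\epsilon^2\log N$ such that (N) holds whenever $W\le N^8\epsilon^2$.*

*Proof.* **Step 1: entropy.** We use the standard local entropy argument (cf. Yang and Barron, 1999). Take $J_0$ points of $\Omega\cap16\epsilon B$ at mutual distances greater than $4\epsilon$. By Markov's inequality, the LSE identifies the true one with probability at least $3/4$. Fano's inequality gives $\frac34\log J_0\le(16\epsilon)^2/2+\log2$. Thus $e^{A\epsilon^2}$ balls of radius $4\epsilon$ cover $\Omega\cap16\epsilon B$.

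For $r\ge64\epsilon$, a subset of $2\Omega$ of diameter at most $r$ has a translate inside
$$4\Omega\cap rB\subset\tfrac r{16\epsilon}(\Omega\cap16\epsilon B).$$
It therefore splits into $e^{A\epsilon^2}$ sets of diameter at most $r/2$. Iterating shows that, for $r\ge64\epsilon$,
$$2\Omega\cap rB\ \text{ splits into at most }(r/\epsilon)^{A\epsilon^2}\text{ sets of diameter at most }64\epsilon.\tag{15}$$

Let $\mathcal N\ni0$ be a maximal subset of $2\Omega\cap N^5\epsilon B$ with mutual distances greater than $64\epsilon$. By (15), $\log\#\mathcal N\lesssim\epsilon^2\log N$. Define
$$\Gamma=\max_{b\in\mathcal N\setminus\{0\}}|\langle\xi,b\rangle|/|b|,$$
with $\Gamma=0$ if $\mathcal N=\{0\}$.

Fix $\eta\in(0,1]$ and put $r=64\epsilon/\eta$. At most $(64/\eta)^{A\epsilon^2}$ points of $\mathcal N$ have norm at most $r$. Every other point satisfies $rb/|b|\in2\Omega\cap rB$. By (15), the directions $b/|b|$ can therefore be covered by $2(64/\eta)^{A\epsilon^2}$ sets of diameter $\eta$. Dudley's entropy bound and Gaussian concentration give $\mathbb E\Gamma^2\lesssim\epsilon^2$.

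**Step 2: concentration.** Let
$$Z(a)=\max_{k\in\Omega}\big\{\langle\xi,k-a\rangle-\tfrac12|k-a|^2\big\}.$$
The maximum is attained at $a+e(a)$. The gradients of $Z$ in $\xi$ and $a$ are $e(a)$ and $e(a)-\xi$, and $e(a)$ is $1$-Lipschitz in each of these variables. On the convex set $\Omega^+=\Omega+64\epsilon B$, we thus have $\mathbb E|e(a)|^2\le(65\epsilon)^2$, and $a\mapsto\mathbb EZ(a)$ is $65\epsilon$-Lipschitz.

Let $J=\lceil N^8\rceil$ and set
$$\mathcal P=\big(\{j\theta/J:0\le j\le J\}+\mathcal N\big)\cap\Omega^+,\qquad Q=\max_{a\in\mathcal P}\big\{|e(a)|^2+|Z(a)-\mathbb EZ(a)|\big\}.$$
For locally Lipschitz $f$ and $l\ge2$, Pisier (1986, Theorem 2.2) gives
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^l}\lesssim\sqrt l\,\big\|\,|\nabla f(\xi)|\,\big\|_{L^l}.$$
Applied to $|e(a)|$ and then to $Z(a)$, it yields
$$\big\|\,|e(a)|\,\big\|_{L^l}\lesssim\epsilon+\sqrt l,\qquad \|Z(a)-\mathbb EZ(a)\|_{L^l}\lesssim\sqrt l\,(\epsilon+\sqrt l).$$
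Taking $l=2+\log\#\mathcal P\lesssim\epsilon^2\log N$ shows that $\mathbb EQ\lesssim\epsilon^2\log N$.

**Step 3: verification of (N).** Assume $W\le N^8\epsilon^2$, and take $q,k,a,\lambda$ as in (N). Then $\ell\le N^5\epsilon$. Choose $\mu\in[0,1]$ such that $\lambda_1=(1-1/J)\lambda+\mu/J$ is a multiple of $1/J$, and put
$$k_1=(1-1/J)k+\mu\theta/J,\qquad a_1=(1-1/J)a+\mu\theta/J.$$
Both points lie in $\Omega$, and their differences from $\lambda_1\theta$ lie in $2\Omega\cap N^5\epsilon B$. Choose $k_2,a_2\in\lambda_1\theta+\mathcal N$ within $64\epsilon$ of $k_1,a_1$. Then $k_2,a_2\in\mathcal P$ and
$$|k_2-\lambda_1\theta|+|a_2-\lambda_1\theta|\le\ell+128\epsilon.$$

Let $\hat a=a_2+e(a_2)\in\Omega$. The definition of $Z$ gives $\langle\xi,k_1-k_2\rangle\le Z(k_2)+A\epsilon^2$ and $\langle\xi,\hat a-a_2\rangle\ge Z(a_2)$. Therefore
$$\begin{aligned}\langle\xi,k_1-\hat a\rangle&\le Z(k_2)-Z(a_2)+\langle\xi,k_2-a_2\rangle+A\epsilon^2\\&\le2Q+(65\epsilon+\Gamma)(\ell+128\epsilon)+A\epsilon^2.\end{aligned}$$
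Since $\langle q,k_1\rangle\ge(1-2/J)h(q)$, we also have $\langle q,\hat a-k_1\rangle\le4\epsilon^2$. Finally,
$$\langle q-\xi,a_1-\hat a\rangle\le|q-\xi|\,(64\epsilon+\sqrt Q).$$

The left sides of these three inequalities sum to $(1-1/J)\langle q-\xi,a-k\rangle$. Now use $q-v=q-\xi+e_0$, $|a-k|\le\ell$ and $|e_0|^2\le Q$. This gives (N) with
$$\epsilon_0=A(\epsilon+\Gamma+|e_0|),\qquad \epsilon_1=A(\epsilon+\Gamma+\sqrt Q).\qquad∎$$

**Conclusion of the proof.** Let $Y=\langle\xi,e_0\rangle=W+|e_0|^2$. We claim that either hypothesis of the theorem implies $\|Y\|_{L^2}\lesssim\mathcal C\epsilon^2$.

If $\operatorname{rk}(X)\le\mathcal C^2$, then $Y\le|\Pi_{\operatorname{range}X}\,\xi|\,|e_0|$ gives $\|Y\|_{L^2}\lesssim\mathcal C\epsilon$.

Otherwise, let $r=r_0\vee1$ and $Y_r=\max_{\Omega\cap rB}\langle\xi,\cdot\rangle$. The function $f_0$ is concave and vanishes at zero, so $\mathbb EY_r\le r^2/2$. Gaussian concentration then gives $\|Y_r\|_{L^4}\lesssim r^2$. If $|e_0|\le r$, then $Y\le Y_r$. If $|e_0|>r$, then $|e_0|^2\le Y\le|e_0|Y_r/r$, so $Y\le Y_r^2/r^2$. Hence $\|Y\|_{L^2}\lesssim r^2\lesssim\mathcal C\epsilon^2$ by (1).

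Take $N=N_0\vee(\mathcal C/\log\mathcal C)^{1/3}$, so that $\mathcal C\lesssim N^3\log N$. Use the second bound of Lemma A.2 when $Y\le N^8\epsilon^2$, and the first otherwise. By Lemma A.3,
$$\mathbb E\inf_t|x_t-\theta|^2\lesssim\frac{\mathbb EY}{N\log N}+N^2\epsilon^2+N^{1.9}\epsilon^2\log N+\frac{\mathbb EY^2}{N^8\epsilon^2}\lesssim N^2\epsilon^2.$$

It remains to replace $\epsilon^2$ by $n\overline{\mathcal R}_{\rm LSE}$. A two-point testing bound gives $n\overline{\mathcal R}_{\rm LSE}\gtrsim1\wedge\operatorname{diam}(\Omega)^2$. If the diameter is at least one, then $\epsilon^2\asymp n\overline{\mathcal R}_{\rm LSE}$. If it is smaller, stopping at $t=0$ proves the theorem. ∎

### A.4 Proof of Theorem 2

The path of mirror descent is positively homogeneous in $y$. After dividing by $\tau$ and rescaling time, we may take $\Omega=K$ and $y=\theta+\xi/\tau$ in (6). In this section, subscripts denote the four blocks in (5), time is written as an argument, and $o(1)$ refers to $M\to\infty$. Put
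$$\kappa=8\rho^3/M=1/(4\log M).$$

**Step 1: the body.** The functions $g$ and $\gamma$ are continuously differentiable. For $\lambda\ne0$ and $\rho\ge3$,
$$g''(\lambda)=\frac{8\rho^3}{|\lambda|+1/L},\qquad |\gamma''(\lambda)|\le\frac{\rho^3+3\rho^2}{|\lambda|+1/L}\le\frac{g''(\lambda)}4.$$
Thus $\Psi_u$ is convex for $|u|\le4$. Its Lipschitz constant on $[-1,1]$ is at most $8\rho^3\log(1+L)+O(\rho^2)\le0.6M$. Also, $\Psi_{-u}(-\lambda)=\Psi_u(\lambda)$, $\Psi_u(0)=0$ and $\Psi_0\ge0$.

It follows that $H$ is convex, even and non-negative, with $H(0,0)=0$. For $|\lambda|,|\tilde\lambda|\le1$,
$$|H(\lambda,\zeta)-H(\tilde\lambda,\tilde\zeta)|\le0.6|\lambda-\tilde\lambda|+4|\zeta-\tilde\zeta|/M.\tag{16}$$
Moreover, $H\to\infty$ as $|\zeta|\to\infty$, uniformly in $|\lambda|\le1$. Hence $K$ is a symmetric convex body that contains $(\rho,L/10,0,0)$ and satisfies
$$B/2\subset K\subset\mathbb R^4\times B^{n-4}.\tag{17}$$

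**Step 2: the LSE and the radii.** Let $\theta\in K$ be arbitrary, and write $\underline k=(k_1,k_2,k_3)$. After optimizing over $k_4$, the LSE minimizes
$$\tfrac12|\underline k-\underline y|^2+\tfrac12\big(|y_4|-1+H(k_2/L,k_3)\big)_+^2$$
over the projection of $K$ onto the first three blocks. On that set $H\le1$, so by (16) the second term is convex and $5|y_4|/M$-Lipschitz. By strong convexity, the minimizer satisfies
$$|\underline k-\underline\theta|\le|\underline y-\underline\theta|+5|y_4|/M.$$
The error in the last block is at most $2$, and $\mathbb E|y_4|^2\le1+M^2$. In the original scale, this gives $n\overline{\mathcal R}_{\rm LSE}\lesssim\tau^2$.

The rest of (4) follows from (17). The minimax squared error over $(\tau/2)B$ has order $\tau^2$, by Assouad's lemma on the inscribed cube. Every local width at radius $r$ is at most $2r+\tau\sqrt n$, and the one at the origin is at least $(r\wedge\frac\tau2)\,\mathbb E|\xi|$. Thus $r_0^2\asymp\tau\sqrt n=M\tau^2$. Finally, $f_0$ increases on $[0,\tau/2]$, so $r_\star\ge\tau/2$, and $r_\star\lesssim\tau$ by (1).

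**Step 3: the subdifferential along the flow.** Now fix $\theta=(\rho,L/10,0,0)$. We work on the event
$$|\underline y-\underline\theta|<3,\qquad \big||y_4|-M\big|\le10.$$
It has probability greater than $0.9$, because $\mathbb P(\chi_4^2\ge9)<0.062$ and $\mathbb E(|\xi_4|-\sqrt n)^2\le3$.

Let $b=|z_4|$, and let $T$ be the first time at which $s=\rho$. Before $T$ we have $|x_4|\le\rho$. Also $z_1x_1\ge0$, since $[-\rho,\rho]$ is a Cartesian factor of $K$. Hence
$$b=tM\big(1+O(\rho/M)\big),\qquad |z_1|\le t|y_1|\le2\rho t.\tag{18}$$
Since $s\ge b$, the time $T$ is finite.

Consider $t\in(0,T]$ with $|z_3|\le3t$, and put $u=Mz_3/b$, so that $|u|<4$. By the definition of $H$,
$$\langle u,\zeta\rangle-MH(\lambda,\zeta)\le-\Psi_u(\lambda).$$
Equality holds exactly when $u$ is a maximizer in that definition. The objective is concave and $u$ is an interior point, so this means $\zeta=\gamma(\lambda)+\rho|\lambda|u$. By (16), such a point has $H\le0.6+20\rho/M\le2/3$ when $|\lambda|\le1$. Maximizing $\langle z,k\rangle$ over $K$ therefore gives
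$$s=\rho|z_1|+b+\max_{|\lambda|\le1}\Big\{Lz_2\lambda-\frac bM\Psi_u(\lambda)\Big\}.\tag{19}$$
For *every* $k\in\partial h(z)$, the number $\lambda=k_2/L$ is a maximizer in (19), and
$$k_3=\gamma(\lambda)+\rho|\lambda|u,\qquad \langle k_4,z_4/b\rangle=1-H(\lambda,k_3)\ge\tfrac13.\tag{20}$$

If $2t\le|z_3|\le3t$, then $|u|\ge1$, and (20) gives $\langle z_3,x_3\rangle\ge0$. In that range, $\frac d{dt}|z_3|\le|y_3|<3$. Since $z_3/t\to y_3$ as $t\to0$, there can be no first positive time with $|z_3|=3t$. Thus $|z_3|<3t$, and (19) and (20) hold on all of $(0,T]$.

**Step 4: the phase.** Consider a time $t\le T$ with $s\ge1/4$, and let $\lambda=x_2/(sL)$. By (7), $|x_2|\le2|y|<L/4$, so $|\lambda|<1$. Optimality in (19) gives
$$Lz_2\in\frac bM\,\partial\Psi_u(\lambda).$$
In particular, $|z_2|\le t$ and $|\underline z|\le3\rho t$. Applying (7) again, we get $|y-x|\le2M$, and so
$$s\lambda=\tfrac1{10}+O(1/M).\tag{21}$$
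Hence $\lambda>0$. We have
$$\lambda g'-g=8\rho^3\big[\lambda-L^{-1}\log(1+L\lambda)\big],\qquad |\lambda\gamma'-\gamma|\le\rho^2.$$
Substituting into (19) and using (18),
$$s=\rho|z_1|+b\Big(1+\frac{\lambda\Psi_u'(\lambda)-\Psi_u(\lambda)}M\Big)=tM\big(1+\kappa\lambda+O(\rho^2/M)\big).\tag{22}$$

Now suppose $s(t)\ge1/2$. By (22), the last earlier time with $s=1/4$ is at most $(1/2+o(1))t$. Thus (21) and (22) hold throughout $[2t/3,t]$.

For $0\le\sigma\le\log\frac32$, put $\ell=\log s(t)-\log s(te^{-\sigma})$. By (21), the values of $\lambda$ at these two times differ by $O(|\ell|+1/M)$. By (22), $\ell=\sigma+O(\kappa|\ell|+\rho^2/M)$, and therefore $\ell=\sigma+O(\kappa\sigma+\rho^2/M)$.

The phase $\Theta=\rho\log(\lambda+1/L)$ equals $-\rho\log(10s)+O(\rho/M)$ by (21). Since $\rho^3/M=\kappa/8$, we conclude that
$$\Theta(te^{-\sigma})=\Theta(t)+\rho\sigma+O\big(\kappa(1+\rho\sigma)\big).\tag{23}$$

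**Step 5: the iterate stays near the ridge.** Let $p=z_3/t$. Then $|p|\le3$ and $u=p\,(1+O(\rho/M))$. At times when $s\ge1/4$, equations (20) and (21) give
$$t\dot p=y_3-p-x_3=-\frac\rho{10}\big(p+e^{i\Theta}\big)+O(1).$$
Suppose $s(t)\ge1/2$. Solving this linear equation on $[2t/3,t]$ and inserting (23),
$$p(t)=-\int_0^{\log\frac32}\frac\rho{10}\,e^{-\rho\sigma/10}\,e^{i\Theta(te^{-\sigma})}\,d\sigma+O(1/\rho)=-\frac{e^{i\Theta(t)}}{1-10i}+O(\kappa+1/\rho).$$
For large $M$, it follows that $|u|\le1/5$ at every time $t\le T$ with $s\ge1/2$.

**Step 6: no time is good.** We verify the conditions of Lemma A.1 with $r=\rho/20$. Let $t\le T$, and let $x$ be any element of $\partial G(z(t))$.

If $s\le1/2$, then $|x_1-\theta_1|\ge\rho/2$. If $s\ge1/2$, then either $|x_2-\theta_2|>\rho$, or $|x_2|/L\ge0.09$. In the latter case, (20) and Step 5 give
$$|x_3|\ge\frac{|x_2|}L\,\rho\,(1-|u|)\ge\frac\rho{20}.$$
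This proves the first condition.

By (20), $\dot b\le|y_4|-s/3$. By (22), $s\ge\rho/2$ on $[2T/3,T]$. Hence $b(T)/T\le|y_4|-\rho/18$. Using $|\underline z(T)|\le3\rho T$ and (18),
$$\frac{|z(T)|}T\le\frac{b(T)}T+O(\rho^2/M)\le|y-\theta|-\frac\rho{20}.$$
This proves the second condition.

In the original scale, $\inf_tn\mathcal R(\alpha_t)\ge\tau^2\rho^2/400$ on an event of probability greater than $0.9$. By Lemma A.1 and Fatou's lemma, half of this bound holds with probability at least $0.9$ for $\psi_j$ when $j$ is large. ∎

### A.5 Proof of Proposition 3

The projection onto the cylinder acts separately on its two factors, so $n\overline{\mathcal R}_{\rm LSE}\le1+4\tau^2$. The cylinder satisfies (17), and (4) follows as in Step 2 of Appendix A.4. The bounds on $\sqrt\psi$ follow from $|\alpha_1|/r\le\varphi_K(\alpha)$.

Normalize by $\tau$ as before, write $y=(y_1,y_2)\in\mathbb R\times\mathbb R^{n-1}$, and take $\theta=(r,0)$. With probability at least $0.9$, we have $|y_1|\le2r$ and $|y_2|\ge0.9M$.

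The set $\{\psi\le1\}$ contains $\{0\}\times B^{n-1}$ and is contained in $\{k:|k_2|+\beta|k_1|/r\le1\}$. Consequently,
$$r|z_1|<\beta|z_2|\quad\Longrightarrow\quad\partial G(z)=\{(0,z_2)\}.$$
The curve $z(t)=(ty_1,(1-e^{-t})y_2)$ satisfies this condition for $0<t\le1$, because
$$r|z_1|\le2r^2t=\beta Mt/2<0.63\cdot0.9\,\beta Mt\le\beta|z_2|.$$
It is therefore the solution of (6) on $[0,1]$, and $\operatorname{dist}(\theta,\partial G(z(t)))\ge r$ there. Moreover,
$$|z(1)|\le2r+0.64|y_2|\le|y-\theta|-r.$$
Lemma A.1 gives $\inf_tn\mathcal R(\alpha_t)\ge\tau^2r^2=\beta M\tau^2/4$ on this event. Taking expectations, and using Fatou's lemma for the smoothings, completes the proof. ∎
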